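# The Resolution Limit of Spectral Density Estimation from Noisy Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a very large matrix is often studied through matrix-vector products that are themselves random, such as Hessian-vector products computed on minibatches. One may hope that in high dimension much of this noise averages out. We determine how much. For a symmetric $D\times D$ matrix of bounded norm and $N$ products with independent Wigner noise of size $\sigma$, the minimax Wasserstein error for the spectral density is of order
$$\min\Big\{1,\ \frac{\log\big(1+\sigma\sqrt{\log D/N}\big)}{\log D}\Big\}$$
whenever $(1+\sigma^{-2})\log D\le N\le \sigma^2D^{2/3}/\log D$. Once $N\ge\sigma^2\log D$ this is $\sigma/\sqrt{N\log D}$, so dimension saves a factor of $\log D$ in the number of products and no more. A minibatched Chebyshev recursion attains the rate for any sufficiently spread-out noise. The lower bound holds for all adaptive algorithms and every $N$. We also find how much smoothing a von Mises density estimate requires.

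## 1 Introduction

Hessians of large models, graph Laplacians and Hamiltonians are usually examined by applying them to vectors. A short sequence of such products gives polynomial moments of the eigenvalue distribution, from which a density can be reconstructed (Weiße et al., 2006). When the matrix is a sum over a large data set, each product is replaced by a cheap unbiased estimate, and the errors accumulate as the degree of the polynomial grows.

Adams et al. (2018) formulated this problem. They ran the Chebyshev recursion with an independent matrix estimate at each step and obtained unbiased estimates of the spectral density smoothed by a von Mises kernel. Their variance bound is exponential in the concentration $\kappa$ of the kernel, yet their experiments, on large matrices with small entrywise noise, succeed with $\kappa$ in the thousands. This suggests a question: *how much resolution does the size of the matrix buy against noise, when any algorithm may be used?*

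For exact products the answer is known. In large dimension, $N$ products give Wasserstein error $O(1/N)$ (Chen et al., 2021; Braverman et al., 2022; Musco et al., 2025), and Musco et al. (2026) proved that this is optimal. Han et al. (2018) studied the best randomization of the degree in this setting.

Less is known for inexact products. Braverman et al. (2022) reach accuracy $\epsilon$ with products of worst-case relative error about $\epsilon^3$. Meeting that requirement by averaging costs about $\sigma^2\epsilon^{-7}$ noisy products. Xu et al. (2018) analyzed minibatched three-term recurrences for computing a top eigenvector. For Gaussian-type covariance matrices, Kong and Valiant (2017) showed that moments built from distinct samples recover the spectrum from fewer than $D$ samples. Our upper bound uses ideas from all three works.

Gains of order $\sqrt{\log D}$ also occur when $D$ scalar parameters are observed with independent noise, as in Gaussian deconvolution (Dedecker and Michel, 2013) and binomial mixtures (Vinayak et al., 2019). Lower bounds for such problems rely on independence. Here the algorithm chooses each query after seeing the earlier answers, and can steer toward particular eigenvectors. Existing adaptive lower bounds treat exact products, either through spiked Wigner matrices (Simchowitz et al., 2018) or by reduction to block Krylov methods (Chewi et al., 2024; Musco et al., 2026). They require $N$ to be small relative to $D$ and do not measure the cost of fresh noise.

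This paper makes three contributions. First, we show that the recursion of Adams et al., with suitable degree and batch size, has error $O\big(1/N+\log(1+\sigma\sqrt{\log D/N})/\log D+D^{-1/3}\big)$ for spread-out noise (Theorem 3.1). Second, and mainly, we prove that no adaptive algorithm improves on the middle term (Theorem 5.2). The proof shows that the likelihood of one hidden eigenvalue is close to a bounded analytic function of that eigenvalue, whatever the queries. Third, we show that the optimal error for the von Mises smoothed density, relative to the height of the kernel, is $D^{-\Theta(N/(\sigma^2\kappa))}$ (Theorem 5.3). To our knowledge these are the first matching bounds in this model.

## 2 Problem Formulation

Let $A\in\mathbb R^{D\times D}$ be symmetric and scaled so that $\|A\|\le1/2$. We wish to estimate its spectral measure $\psi$, or a normalized generalized trace
$$\psi(f)=\frac1D\operatorname{tr}f(A),\qquad \psi=\frac1D\sum_{d=1}^D\delta_{\lambda_d(A)} .$$
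Distances between measures are $W_1(\mu,\nu)=\sup\int f\,d(\mu-\nu)$, the supremum being over 1-Lipschitz $f$.

An algorithm makes $N$ queries. It chooses each vector $v$ using its earlier answers and private randomness, and receives $Av+\xi$. For $\sigma>0$ and $2\le r\le D$, we call the errors *$(\sigma,r)$-noise* if, conditionally on $v$ and the past,
$$\mathbb E[\xi]=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2\|v\|^2,\qquad \mathbb E[\xi\xi^{\mathsf T}]\preceq\frac{\sigma^2}{r}\|v\|^2I. \tag{2.1}$$
The parameter $r$ counts the directions over which the noise is spread. Independent symmetric entrywise errors of variance at most $\sigma^2/D$ give $r=D/2$. A one-example least squares Hessian $gg^{\mathsf T}$, with $g\sim\mathcal N(0,A)$ and $A\succeq0$, gives $\sigma^2=D/2$ and $r=D$.

Our lower bounds concern *Wigner noise*. Each query uses a fresh estimate $A+\sigma W$, where $W$ is symmetric with independent centered Gaussian entries, of variance $1/(D+1)$ off the diagonal and $2/(D+1)$ on it. Then
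$$\xi\sim\mathcal N\Big(0,\ \frac{\sigma^2}{D+1}\big(\|v\|^2I+vv^{\mathsf T}\big)\Big), \tag{2.2}$$
which is $(\sigma,r)$-noise with $r=(D+1)/2$. Under Wigner noise, define the minimax errors
$$\mathcal R=\inf\ \sup_{A}\ \mathbb E\,W_1(\hat\psi,\psi),\qquad \mathcal R(f)=\inf\ \sup_A\ \mathbb E\,|\hat F-\psi(f)|,$$
where the infima are over algorithms that make $N$ queries and output $\hat\psi$ or $\hat F$. Both are governed by the length
$$\ell=\sigma\sqrt{\frac{\log D}{N}} .$$

We write $T_j$ and $U_j$ for the Chebyshev polynomials of the first and second kind, and $\chi_j=\psi(T_j)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. In Sections 4 and 5 the dimension is assumed to exceed an absolute constant.

## 3 Minibatched Chebyshev Moment Estimation

Let $\bar A_jv$ denote the average of $b$ new noisy products with $v$. Draw $x$ uniformly from $\{\pm D^{-1/2}\}^D$ and set
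$$u_0=x,\qquad u_1=\bar A_1x,\qquad u_j=2\bar A_ju_{j-1}-u_{j-2},\qquad \hat\chi_j=x^{\mathsf T}u_j. \tag{3.1}$$
The error in $u_j$ grows exponentially, but only a fraction $1/r$ of its energy lies along $x$. The next lemma shows this using the classical error representation for the recursion (Clenshaw, 1955).

**Lemma 3.1.** *Under $(\sigma,r)$-noise, $\mathbb E\hat\chi_j=\chi_j$ and*
$$\mathbb V[\hat\chi_j]\le\frac2D+\frac{(1+6\sigma^2/b)^j-1}{r}.$$

*Proof.* Put $e_1=\bar A_1x-Ax$ and $e_i=2(\bar A_iu_{i-1}-Au_{i-1})$ for $i\ge2$. These are martingale differences. Conditionally on the past, $e_i$ has mean squared norm at most $4\sigma^2\|u_{i-1}\|^2/b$, and its covariance has norm at most $1/r$ times this bound. By induction,
$$u_j=T_j(A)x+\sum_{i=1}^jU_{j-i}(A)e_i .$$
Since $|U_j(\cos\phi)|\le1/|\sin\phi|$ and $\|A\|\le1/2$, we have $\|U_j(A)\|^2\le4/3$.

Let $s_j=\mathbb E\|u_j\|^2$ and $q=6\sigma^2/b$. Orthogonality of the terms gives $s_j\le1+q\sum_{i<j}s_i$, so $s_j\le(1+q)^j$. The covariance bound then gives
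$$\mathbb E\big(\hat\chi_j-x^{\mathsf T}T_j(A)x\big)^2\le\frac qr\sum_{i<j}s_i\le\frac{(1+q)^j-1}{r}.$$
This difference has mean zero given $x$. Finally, $x^{\mathsf T}T_j(A)x$ has mean $\chi_j$ and variance at most $2\|T_j(A)\|_F^2/D^2\le2/D$. ∎

We can therefore let the noise in $u_j$ exceed the signal by a small power of $r$. Algorithm 1 chooses the degree accordingly.

> **Algorithm 1** Spectral Density Estimation from $N$ Noisy Products
>
> 1. Set $\ell_r=\sigma\sqrt{\log r/N}$ and $k=\min\big\{N,\lfloor\log r/(12\log(1+\ell_r))\rfloor\big\}$.
> 2. If $k=0$, return $\delta_0$. Otherwise set $b=\lfloor N/k\rfloor$.
> 3. Compute $\hat\chi_1,\dots,\hat\chi_k$ by (3.1).
> 4. Return a probability measure $\hat\psi$ on $[-1,1]$ minimizing $\sum_{j=1}^kj^{-2}\big(\hat\chi_j-\int T_j\,d\hat\psi\big)^2$.

The last step is the moment matching of Musco et al. (2025). Their Theorem 1 states that probability measures on $[-1,1]$ satisfy
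$$W_1(\mu,\nu)\le\frac Ck+\Big(\sum_{j=1}^kj^{-2}\Big(\int T_j\,d(\mu-\nu)\Big)^2\Big)^{1/2}. \tag{3.2}$$

**Theorem 3.1.** *Under $(\sigma,r)$-noise, Algorithm 1 uses at most $N$ products and satisfies*
$$\mathbb E\,W_1(\hat\psi,\psi)\le C\Big(\frac1N+\frac{\log(1+\ell_r)}{\log r}+r^{-1/3}\Big).$$

*Proof.* If $k=0$, the middle term exceeds $1/12$ and the claim is trivial. Otherwise $b\ge N/(2k)$. Using $\log(1+y)\ge y/(1+y)$,
$$\frac{6\sigma^2}{b}\le\frac{12\,\ell_r^2\,k}{\log r}\le\frac{\ell_r^2}{\log(1+\ell_r)}\le\ell_r(1+\ell_r).$$
Hence $(1+6\sigma^2/b)^k\le(1+\ell_r)^{2k}\le r^{1/6}$, and Lemma 3.1 gives
$$\mathbb E(\hat\chi_j-\chi_j)^2\le3r^{-5/6}\le 4r^{-2/3}\qquad(j\le k). \tag{3.3}$$
The measure $\psi$ is feasible in step 4. So the square root in (3.2), applied to $\hat\psi$ and $\psi$, is at most $2(\sum_j j^{-2}(\hat\chi_j-\chi_j)^2)^{1/2}$, whose expectation is at most $Cr^{-1/3}$. It remains to note that $1/k\le1/N+24\log(1+\ell_r)/\log r$. ∎

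## 4 The Likelihood of One Hidden Eigenvalue

We now ask what any algorithm can learn about a single eigenvalue with a random eigenvector. It is convenient to work in continuous time. Let $\omega$ be uniform on the unit sphere of $\mathbb R^m$, let $B$ be an independent standard Brownian motion in $\mathbb R^m$, and suppose that we observe
$$dY_t=\theta\,\omega\omega^{\mathsf T}v_t\,dt+m^{-1/2}dB_t,\qquad 0\le t\le t_*,\qquad t_*\le\tfrac1{100}\log m. \tag{4.1}$$
Here $\theta\in[-1,1]$. The query $v_t$ has norm at most one and is constant on the intervals of a fixed finite grid. Its value on each interval is a function of the path before that interval. No estimate below depends on the grid or on the query rule.

Let $\mathbb P_\theta$ be the law of $Y$, with $\omega$ integrated out. Define
$$M_t=\int_0^tdY_s\,v_s^{\mathsf T},\qquad S_t=\int_0^tv_sv_s^{\mathsf T}ds,\qquad Z_t(z)=z(M_t+M_t^{\mathsf T})-z^2S_t .$$
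By Girsanov's formula, the density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ up to time $t$ is
$$L_t(\theta)=\mathbb E_\omega\exp\Big(\frac m2\,\omega^{\mathsf T}Z_t(\theta)\,\omega\Big). \tag{4.2}$$

If $\omega$ were Gaussian, the integral (4.2) would be $\det(I-Z_t(\theta))^{-1/2}$. With $R_t=M_t^{\mathsf T}M_t-S_t$, we have for complex $z$
$$I-Z_t(z)=(I-zM_t)^{\mathsf T}(I-zM_t)-z^2R_t, \tag{4.3}$$
where the transpose involves no conjugation. The key observation is that both $R_t$ and the characteristic polynomial $p_t(z)=\det(I-zM_t)$ are martingales under $\mathbb P_0$, and that both barely move.

### 4.1 Bounding the Determinant

We need the following inequality of Carleman (1921), whose short proof we recall.

**Lemma 4.1.** *For $X\in\mathbb C^{m\times m}$, $\ \|\operatorname{adj}(I-X)\|\le\exp\big(\tfrac12-\operatorname{Re}\operatorname{tr}X+\tfrac12\|X\|_F^2\big)$.*

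*Proof.* Let $s_1\ge\dots\ge s_m$ be the singular values of $I-X$. The left side is $\prod_{i<m}s_i$. Since $s\le e^{(s^2-1)/2}$, it is at most $\exp\big(\frac12+\frac12\sum_{i\le m}(s_i^2-1)\big)$. The sum equals $-2\operatorname{Re}\operatorname{tr}X+\|X\|_F^2$. ∎

For a polynomial $q=\sum q_jz^j$, let $\|q\|_*^2=\sum4^j|q_j|^2$, which is the mean of $|q|^2$ on the circle $|z|=2$. Consider the continuous process
$$X_t=(R_t,\ \operatorname{tr}R_t,\ p_t-1),\qquad\|X_t\|^2=\|R_t\|_F^2+(\operatorname{tr}R_t)^2+\|p_t-1\|_*^2,$$
which starts at zero. Put
$$\eta=m^{-1/4},\qquad\tau=\inf\{t:\|X_t\|\ge\eta\}\wedge t_* .$$
The linear coefficient of $p_t$ is $-\operatorname{tr}M_t$, and $\|M_t\|_F^2=\operatorname{tr}S_t+\operatorname{tr}R_t$. So for $t\le\tau$,
$$|\operatorname{tr}M_t|\le\tfrac12,\qquad\|M_t\|_F^2\le t_*+1,\qquad\sup_{|z|\le1}|p_t(z)-1|\le\eta . \tag{4.4}$$
Lemma 4.1 then gives
$$\|\operatorname{adj}(I-zM_t)\|\le Cm^{|z|^2/200}\qquad(t\le\tau,\ |z|\le2). \tag{4.5}$$

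**Lemma 4.2.** $\mathbb P_0(\tau<t_*)\le Cm^{-2}$.

*Proof.* Under $\mathbb P_0$ we have $dY=m^{-1/2}dB$, so $dY^{\mathsf T}dY=dt$. The Itô correction in $d(M^{\mathsf T}M)$ is therefore $vv^{\mathsf T}dt=dS$, and
$$dR=v\,dY^{\mathsf T}M+M^{\mathsf T}dY\,v^{\mathsf T},\qquad d\operatorname{tr}R=2(Mv)^{\mathsf T}dY .$$
Each of these processes has quadratic variation, summed over coordinates, growing at rate at most $4\|M\|_F^2/m$.

On a grid interval starting at $t_0$, the matrix $M_t=M_{t_0}+(Y_t-Y_{t_0})v^{\mathsf T}$ is a rank-one update. Hence, exactly,
$$p_t(z)=p_{t_0}(z)-z\,v^{\mathsf T}\operatorname{adj}(I-zM_{t_0})\,(Y_t-Y_{t_0}).$$
So $p_t$ also has no drift. By (4.5) with $|z|=2$, its quadratic variation in $\|\cdot\|_*$ grows at rate at most $Cm^{0.04}/m$ before $\tau$.

Thus $X_{t\wedge\tau}$ is a continuous martingale in a Euclidean space, with total quadratic variation $\langle X\rangle_\tau\le Cm^{-0.9}$. The Burkholder–Davis–Gundy inequality $\mathbb E\|X_\tau\|^{10}\le C\,\mathbb E\langle X\rangle_\tau^5$ holds with a constant independent of the dimension (Marinelli and Röckner, 2016). Markov's inequality gives $\mathbb P_0(\tau<t_*)\le Cm^{-4.5}\eta^{-10}=Cm^{-2}$. ∎

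**Lemma 4.3.** *For $t\le\tau$ and complex $z,w$ with $|z|\le1$ and $|w-1|\le\eta$,*
$$|\det(I-wZ_t(z))-1|\le\tfrac12 .$$

*Proof.* We drop the subscript $t$. By (4.3), $I-wZ=G+F$, where
$$G=(I-zM)^{\mathsf T}(I-zM),\qquad F=(1-w)Z-z^2R .$$
We have $\|S\|_F\le\operatorname{tr}S\le t_*$. With (4.4), this shows that $\|Z\|_F$, $|\operatorname{tr}Z|$ and $\|I-G\|_F$ are all at most $C\log m$. Therefore $\|F\|_F+|\operatorname{tr}F|\le C\eta\log m$.

Since $(I-zM)^{-1}=\operatorname{adj}(I-zM)/p(z)$, the bounds (4.4) and (4.5) give $\|G^{-1}\|\le Cm^{0.01}$. Set $H=G^{-1}F$. The identity $\operatorname{tr}H=\operatorname{tr}F+\operatorname{tr}\big(G^{-1}(I-G)F\big)$ then yields
$$\|H\|_F+|\operatorname{tr}H|\le Cm^{-0.24}\log^2m .$$
The eigenvalues $h_j$ of $H$ satisfy $\sum|h_j|^2\le\|H\|_F^2$, so $|\sum\log(1+h_j)|\le|\operatorname{tr}H|+\|H\|_F^2$. Thus $\det(I-wZ)=p(z)^2\det(I+H)$ tends to one uniformly as $m\to\infty$. ∎

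### 4.2 Analytic Continuation

We pass from the Gaussian to the sphere by Fourier inversion. This representation of spherical integrals is standard for spiked models and spherical spin glasses (Onatski et al., 2013; Baik and Lee, 2016).

**Lemma 4.4.** *For $t\le\tau$ there is a function $\Lambda_t$, analytic and bounded by $C$ in the unit disc, such that $|L_t(\theta)-\Lambda_t(\theta)|\le m^{-2}$ for $\theta\in[-1,1]$.*

*Proof.* For real $\theta\in[-1,1]$, the symmetric matrix $I-Z_t(\theta)$ is nonsingular by Lemma 4.3, and it equals $I$ at $\theta=0$. It is therefore positive definite. Its eigenvalues $a_j$ satisfy $\prod a_j\ge1/2$ and $a_j\le a:=C\log m$.

Let $g\sim\mathcal N(0,I/m)$, let $\varphi$ be the density of $\|g\|^2$, and let $\Phi(y)=\mathbb E_\omega\exp(\frac{my}2\omega^{\mathsf T}Z_t(\theta)\omega)$. For real $s$, Gaussian integration gives
$$\int_0^\infty\varphi(y)\Phi(y)e^{-imsy/2}dy=\mathbb E\exp\Big(\frac m2g^{\mathsf T}Z_t(\theta)g-\frac{ims}2\|g\|^2\Big)=\prod_j(a_j+is)^{-1/2},$$
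with principal branches. The right side is integrable in $s$. Inverting at $y=1$,
$$L_t(\theta)=\Phi(1)=c_m\int_{\mathbb R}e^{ims/2}\prod_j(a_j+is)^{-1/2}ds,\qquad c_m=\frac m{4\pi\varphi(1)}. \tag{4.6}$$
Stirling's formula gives $c_m\le C\sqrt m$.

The integrand has modulus at most $\sqrt2(1+s^2/a^2)^{-m/4}$. The range $|s|>\eta$ therefore contributes at most $Ca\sqrt m\,(1+\eta^2/a^2)^{1-m/4}$. This is below $m^{-2}$, because $m\eta^2/a^2\ge c\sqrt m/\log^2m$.

For the remaining range, define
$$\Lambda_t(z)=c_m\int_{-\eta}^{\eta}e^{ims/2}(1+is)^{-m/2}\det\Big(I-\frac{Z_t(z)}{1+is}\Big)^{-1/2}ds .$$
Lemma 4.3 applies with $w=1/(1+is)$. The determinant lies within $1/2$ of one, so its principal square root is analytic in $z$, and
$$|\Lambda_t(z)|\le\sqrt2\,c_m\int_{\mathbb R}(1+s^2)^{-m/4}ds\le C .$$
At $z=\theta$, this integrand and that of (4.6) are nonvanishing and continuous in $s$, have equal squares, and agree at $s=0$. Hence they coincide. ∎

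For a probability measure $\mu$, write $\mathbb P_\mu=\int\mathbb P_\theta\,d\mu(\theta)$.

**Theorem 4.1.** *Let $\rho\le1/2$, and let $\mu,\nu$ be probability measures on $[-\rho,\rho]$ with equal moments up to order $k$. For every query rule in (4.1),*
$$d_{\rm TV}(\mathbb P_\mu,\mathbb P_\nu)\le C(\rho^{k+1}+m^{-2}).$$

*Proof.* Lemma 4.4 gives $L_\tau(\theta)\le C$. By optional stopping and Lemma 4.2,
$$\mathbb P_\theta(\tau<t_*)=\mathbb E_0[L_\tau(\theta);\ \tau<t_*]\le Cm^{-2}.$$
On the event $\{\tau=t_*\}$, Cauchy's estimates bound the Taylor coefficients of $\Lambda_{t_*}$ by $C$. So on $[-\rho,\rho]$, the function $L_{t_*}$ is within $C\rho^{k+1}+m^{-2}$ of a polynomial of degree $k$. That polynomial integrates to zero against $\mu-\nu$. Consequently
$$2d_{\rm TV}(\mathbb P_\mu,\mathbb P_\nu)\le\mathbb E_0\Big[\Big|\int L_{t_*}d(\mu-\nu)\Big|;\ \tau=t_*\Big]+Cm^{-2}\le C(\rho^{k+1}+m^{-2}).\qquad∎$$

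## 5 Minimax Estimation of Generalized Traces

The error in Theorem 4.1 can be made much smaller than $1/m$, so we can afford to replace half of the eigenvalues one at a time. Fix an interval $J=[\lambda_0-h,\lambda_0+h]\subset[-\frac12,\frac12]$, and let $n=\lfloor D/2\rfloor$. For a probability measure $\mu$ on $J$, define
$$A_\mu=\lambda_0I+\sum_{i=1}^n(\lambda_i-\lambda_0)\,\omega_i\omega_i^{\mathsf T}.$$
The $\lambda_i$ are independent draws from $\mu$, and $(\omega_i)$ is an independent, uniformly random orthonormal frame. Let $\mathbb Q_\mu$ be the law of everything that a given algorithm sees on input $A_\mu$ under Wigner noise.

**Proposition 5.1.** *Suppose that $h\le\ell/40$, and that $\mu,\nu$ have equal moments up to order*
$$k=\Big\lceil\frac{2\log D}{\log(\ell/(20h))}\Big\rceil. \tag{5.1}$$
*Then $d_{\rm TV}(\mathbb Q_\mu,\mathbb Q_\nu)\le C/D$ for every algorithm that makes $N$ queries.*

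*Proof.* We may assume that the queries are unit vectors. We may also replace (2.2) by $\mathcal N(0,\frac{\sigma^2}{D+1}I)$, since the algorithm can add the missing noise itself.

Change the law of the $\lambda_i$ from $\mu$ to $\nu$ one index at a time. At step $i$, reveal all pairs $(\lambda_j,\omega_j)$ with $j\ne i$. Given these, $\omega_i$ is uniform on the unit sphere of a known subspace $V$, of dimension $m=D-n+1\ge D/2+1$. Subtract the known part of each answer. What remains orthogonal to $V$ is independent noise, on which we condition together with the private randomness. What remains in $V$ is
$$(\lambda_i-\lambda_0)\,\omega_i\omega_i^{\mathsf T}v'+\mathcal N\Big(0,\frac{\sigma^2}{D+1}I_m\Big), \tag{5.2}$$
where $v'$ is the projection of the query onto $V$.

Set
$$\gamma=\frac\ell{20},\qquad\theta=\frac{\lambda_i-\lambda_0}\gamma,\qquad\Delta=\frac{\gamma^2(D+1)}{m\sigma^2}.$$
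If we hold the query $v'$ for time $\Delta$ in (4.1) and multiply the increment of $Y$ by $\gamma/\Delta$, we obtain exactly (5.2). The total time is
$$N\Delta\le\frac{2N\gamma^2}{\sigma^2}=\frac{\log D}{200}\le\frac{\log m}{100}.$$
Theorem 4.1 therefore applies with $\rho=20h/\ell\le1/2$, and (5.1) gives $\rho^k\le D^{-2}$. Each of the $n$ steps costs at most $CD^{-2}$ in total variation. ∎

Let $\mathcal E_k(f;J)$ be the error of best uniform approximation to $f$ on $J$ by polynomials of degree at most $k$. For continuous $f$, Hahn–Banach duality provides probability measures $\mu,\nu$ on $J$ with equal moments up to order $k$ and $\int f\,d(\mu-\nu)=2\mathcal E_k(f;J)$. The use of such pairs as priors is due to Lepski et al. (1999); see also Cai and Low (2011).

**Theorem 5.1.** *Let $h\le\ell/40$ and let $k$ be given by (5.1). For every continuous $f$,*
$$\mathcal R(f)\ge\frac14\,\mathcal E_k(f;J)-\frac{\max_Jf-\min_Jf}{\sqrt D}.$$

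*Proof.* Take the dual pair $\mu,\nu$. Let $F_\mu,F_\nu$ be the means of $\psi(f)$ under $A_\mu$ and $A_\nu$. They differ by $2(n/D)\mathcal E_k\ge\frac23\mathcal E_k$. For any estimator $\hat F$,
$$\mathbb E_{\mathbb Q_\mu}|\hat F-F_\mu|+\mathbb E_{\mathbb Q_\nu}|\hat F-F_\nu|\ge|F_\mu-F_\nu|\,\big(1-d_{\rm TV}(\mathbb Q_\mu,\mathbb Q_\nu)\big)\ge\tfrac12\mathcal E_k .$$
Under either prior, $\psi(f)$ has standard deviation at most $(\max_Jf-\min_Jf)/\sqrt D$. The triangle inequality finishes the proof. ∎

### 5.1 Wasserstein Error

**Theorem 5.2.** *Let $\varrho=\min\{1,\log(1+\ell)/\log D\}$. For all $N\ge1$ and $\sigma>0$,*
$$c\,\varrho\le\mathcal R\le C\Big(\varrho+\frac1N+D^{-1/3}\Big).$$
*In particular, $\mathcal R\asymp\varrho$ whenever $(1+\sigma^{-2})\log D\le N\le\sigma^2D^{2/3}/\log D$. The lower bound already holds for estimating the single number $D^{-1}\sum_d|\lambda_d(A)|$.*

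*Proof.* The upper bound follows from Theorem 3.1 with $r=(D+1)/2$ and the trivial bound $\mathcal R\le1/2$.

For the lower bound, take $f(x)=|x|$, $\lambda_0=0$ and $h=\min\{1/2,\ell/40\}$. Then $k\le4\log D$. Bernstein (1914) proved that $\mathcal E_k(|x|;[-h,h])\ge ch/k$. As $f$ is 1-Lipschitz, Theorem 5.1 gives
$$\mathcal R\ge\mathcal R(f)\ge ch/k-h/\sqrt D\ge c'h/k .$$
If $\ell\le20$, then $h/k\ge c\ell/\log D\ge c\varrho$. If $\ell>20$, then $h=1/2$ and $k=\lceil2\log D/\log(\ell/10)\rceil$, so again $h/k\ge c\varrho$.

Finally, $\varrho\ge c\min\{1/\log D,\ \sigma/\sqrt{N\log D}\}$. In the stated range, both entries of this minimum are at least $c(1/N+D^{-1/3})$. ∎

The term $1/N$ is the rate for exact products, which is optimal in large dimension (Musco et al., 2026, Theorem 1.2).

Solving for $N$ gives the cost of accuracy $\epsilon$. For $CD^{-1/3}\le\epsilon\le c$, the number of products required lies between
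$$\frac{\sigma^2\log D}{(D^{C\epsilon}-1)^2}\qquad\text{and}\qquad\frac C\epsilon+\frac{\sigma^2\log D}{(D^{c\epsilon}-1)^2}.$$
When $\epsilon\le1/\log D$, the noise costs $\Theta\big(\sigma^2/(\epsilon^2\log D)\big)$ products. At coarser accuracy the saving is polynomial in $D$. For example, with $\sigma^2=D$ and fixed $\epsilon$, the cost is $D^{1-\Theta(\epsilon)}$.

### 5.2 Von Mises Smoothing

Write the query location as $\lambda=\cos\alpha$, and let
$$f_\kappa(\cos\phi)=e^{\kappa(\cos(\phi-\alpha)-1)}+e^{\kappa(\cos(\phi+\alpha)-1)}.$$
The smoothed density of Adams et al. (2018) at $\lambda$ equals $\psi(f_\kappa)$ times $e^\kappa/(2\pi I_0(\kappa)\sqrt{1-\lambda^2})$, where $I_j$ is the modified Bessel function. Thus $\mathcal R(f_\kappa)$ measures the error in units of the height of the kernel. Since $1-\cos(\phi\mp\alpha)=\frac12|e^{i\phi}-e^{\pm i\alpha}|^2$, we have
$$f_\kappa(\lambda)\ge1,\qquad0\le f_\kappa(x)\le2e^{-\kappa(x-\lambda)^2/2}. \tag{5.3}$$

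**Theorem 5.3.** *There is an absolute constant $\beta_0>0$ with the following property. If $|\lambda|\le1/4$, $N\ge(\sigma^2+\sigma^{-2})\log D$ and $\beta:=N/(\sigma^2\kappa)\le\beta_0$, then*
$$c\,D^{-C\beta}\le\mathcal R(f_\kappa)\le C\,D^{-c\beta}.$$

*Proof.* We take $\beta_0\le1$, and note that $\ell\le1$ and $\kappa\ell^2=(\log D)/\beta$.

*Upper bound.* The generating function of the Bessel functions gives
$$f_\kappa=2\sum_{j\in\mathbb Z}\pi_j\cos(j\alpha)\,T_{|j|},\qquad\pi_j=e^{-\kappa}I_{|j|}(\kappa),\qquad\sum_j\pi_je^{tj}=e^{\kappa(\cosh t-1)}.$$
The $\pi_j$ are probabilities, and $\cosh t-1\le\frac34t^2$ on $[0,1]$. Chernoff's bound gives $\sum_{|j|\ge y}\pi_j\le2e^{-y^2/(4\kappa)}$ for $0\le y\le\kappa$.

Take $k$ and $\hat\chi_j$ from Algorithm 1 with $r=(D+1)/2$, put $\hat\chi_0=1$, and return $2\sum_{|j|\le k}\pi_j\cos(j\alpha)\hat\chi_{|j|}$. Let $y=\log D/(24\ell)$. Then $y\le\kappa$ because $\beta,\ell\le1$. Also $y\le k+1$, because $\log r\ge\frac12\log D$, $\ell_r\le\ell$ and $N\ge\sigma^{-2}\log D$. By (3.3), the expected error is at most
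$$4e^{-y^2/(4\kappa)}+4r^{-1/3}\le CD^{-c\beta}.$$

*Lower bound.* Apply Theorem 5.1 with $\lambda_0=\lambda$ and $h=\ell/40$. Then $k\le4\log D$ and $\kappa h^2=\log D/(1600\beta)$. Let $p$ be the best approximation to $f_\kappa$ on $J$, with error $\mathcal E$. Write
$$\tfrac12\big(p(\lambda+x)+p(\lambda-x)\big)=q(x^2),\qquad\deg q\le k/2 .$$
Fix $0<s\le1/2$. By (5.3), $q(0)\ge1-\mathcal E$, while $|q|\le\mathcal E+2D^{-s^2/(3200\beta)}$ on $[s^2h^2,h^2]$.

By the extremal property of Chebyshev polynomials, $|q(0)|$ is at most the maximum of $|q|$ on this interval times
$$\Big(\frac{1+s}{1-s}\Big)^{k/2}\le e^{3sk/2}\le D^{6s}.$$
Hence
$$1-\mathcal E\le D^{6s}\mathcal E+2D^{6s-s^2/(3200\beta)}.$$
Choose $s=C_1(\beta+1/\log D)$ with $C_1=7\cdot3200$. This is at most $1/2$ when $\beta_0$ is small and $D$ is large. The last term above is then at most $2D^{-s}\le1/2$, so
$$\mathcal E\ge\tfrac14D^{-6s}=cD^{-6C_1\beta}.$$
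If $6C_1\beta_0\le1/4$, the remainder $2/\sqrt D$ in Theorem 5.1 is negligible. ∎

Under these hypotheses, the relative error can tend to zero exactly when $\kappa=o(N\log D/\sigma^2)$.

## 6 Discussion

High dimension does protect spectral density estimates from noise, and we have measured this protection up to constants. For $N\ge\sigma^2\log D$, the rate $\sigma/\sqrt{N\log D}$ is the one familiar from Gaussian deconvolution. It is as if each eigenvalue had been observed once with independent noise of variance $\sigma^2/N$. Adaptive queries improve on a minibatched Chebyshev recursion by at most a constant factor in the range of Theorem 5.2. Since Wigner noise satisfies (2.1) for every $r\le(D+1)/2$, the same order is optimal over all $(\sigma,r)$-noise when $r$ is a fixed power of $D$ in that range and the term $r^{-1/3}$ is negligible.

Several questions remain. Our constants are far from sharp. The upper bound stops improving at $D^{-1/3}$, although the lower bound continues to hold. We have no matching lower bound when $r$ is smaller than every power of $D$. Finally, the lower bound uses the independence of the noise across products. If one minibatch may be applied to many vectors, fewer minibatches may suffice at the price of more products, and we do not know the optimal tradeoff.

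## References

R. P. Adams, J. Pennington, M. J. Johnson, J. Smith, Y. Ovadia, B. Patton and J. Saunderson. Estimating the spectral density of large implicit matrices. arXiv:1802.03451, 2018.

J. Baik and J. O. Lee. Fluctuations of the free energy of the spherical Sherrington–Kirkpatrick model. *J. Stat. Phys.*, 165, 2016.

S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*, 37, 1914.

V. Braverman, A. Krishnan and C. Musco. Sublinear time spectral density estimation. *STOC*, 2022.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

T. Carleman. Zur Theorie der linearen Integralgleichungen. *Math. Z.*, 9, 1921.

T. Chen, T. Trogdon and S. Ubaru. Analysis of stochastic Lanczos quadrature for spectrum approximation. *ICML*, 2021.

S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 71, 2024.

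C. W. Clenshaw. A note on the summation of Chebyshev series. *Math. Tables Aids Comput.*, 9, 1955.

J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 122, 2013.

I. Han, H. Avron and J. Shin. Stochastic Chebyshev gradient descent for spectral optimization. *NeurIPS*, 2018.

W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45, 2017.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

C. Marinelli and M. Röckner. On the maximal inequalities of Burkholder, Davis and Gundy. *Expo. Math.*, 34, 2016.

C. Musco, C. Musco, L. Rosenblatt and A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. *COLT*, 2025. arXiv:2408.12385.

C. Musco, C. Musco, R. Shah, J. Urschel and N. West. Spectral density estimation for normal matrices. arXiv:2605.31430, 2026.

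A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 41, 2013.

M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

A. Weiße, G. Wellein, A. Alvermann and H. Fehske. The kernel polynomial method. *Rev. Mod. Phys.*, 78, 2006.

P. Xu, B. He, C. De Sa, I. Mitliagkas and C. Ré. Accelerated stochastic power iteration. *AISTATS*, 2018.
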